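\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\ep}{\varepsilon}
\newcommand{\unit}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\bigl\langle\!\bigl\langle #1\bigr\rangle\!\bigr\rangle}

\title{An integral small-gain theorem for symmetric lattice networks\\ with wide or strong coupling}
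\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study input-to-state stability (ISS) of arbitrarily large finite networks on $\Z^d$, $d\ge2$, whose subsystems are coupled through a symmetric matrix and a local average. We replace the small-gain condition by a strictly weaker inequality for the integrals of the inverse gains. The gains are assumed to be $C^4$, bi-Lipschitz and nondegenerate, and the coupling is either wide or of nearest-neighbor type with strong diffusion. The integral condition is then necessary and sufficient for the existence of paths of strict decay with size-independent margin and coercivity bounds. It thus yields ISS with a size-independent gain, also for coupling strengths at which the infinite network violates the small-gain condition. The required width or diffusion is finite and does not depend on the distance to the threshold. For chains, we show that this is false in general. The proof constructs a continuously sliding front in an irrational direction, and controls the resulting small divisors through the Schwarzian derivative of the front.
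\end{abstract}

\section{Introduction}

A stability certificate for a sensor array or a vehicle formation is of little use if its bounds degrade whenever units are added. A common way to obtain size-independent bounds is to embed all networks of interest in one infinite network and to apply a small-gain theorem to the latter \cite{KMZ,MKG}. For Lyapunov-based theorems, the object to be found is a path of strict decay for the gain operator $\Gamma$, as in the finite theory \cite{DRW}.

Kawan and Zamani \cite{KZ} introduced the $\oplus$-MBI property and obtained paths of decay as Lipschitz selections of the fixed points of $s\mapsto r\unit\oplus\Gamma(s)$. For sum-type operators, their sufficient conditions force these fixed points to be unique, and the case of several fixed points was left open. Kawan \cite{Kaw} proved that the $\oplus$-MBI property of an enlarged operator gives paths of strict decay for all finite subnetworks, with common coercivity bounds. This raises the question of which gains have this property on the finite subnetworks. The small-gain condition for the infinite network does not answer it, because that network has no boundary.

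In this paper, we give an exact answer for a class of lattice networks. In the simplest case, there is one subsystem at each site of a finite set $\Lambda\subset\Z^d$, and $\Gamma(s)=\gamma(\lambda Ks)$. Here, $\gamma$ is a nonlinear gain, $\lambda$ is the coupling strength, and $K$ averages over the sites within distance $w$. The small-gain condition for the infinite network requires $\lambda y<\gamma^{-1}(y)$ for all $y>0$. We show that the finite networks are governed by the integrated inequality
\begin{equation}\label{eq:intro}
 \frac{\lambda}{2}\,y^2<\int_0^y\gamma^{-1}(t)\,dt\quad\text{for all }y>0.
\end{equation}
More precisely, let $d\geq2$ and let $\gamma$ be $C^4$, bi-Lipschitz and nondegenerate in the sense of Assumption \ref{ass:nondeg}. Then there is $w_0$, \emph{independent of $\lambda$}, such that for $w\ge w_0$ condition \eqref{eq:intro} is equivalent to the $\oplus$-MBI property with a common bound for all $\Lambda$. It is also equivalent to the existence of paths of strict decay with common margin and coercivity bounds. The same holds for several symmetrically coupled types of subsystems, and for nearest-neighbor coupling with strong diffusion. No other symmetric topology with a negligible boundary tolerates a larger $\lambda$.

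Conditions like \eqref{eq:intro} are forms of Maxwell's equal-area rule, and the closest earlier results come from two other fields. In coding theory, threshold saturation \cite{KRU,YJNPv,YJNP} says that a coupled chain has no nonzero fixed point if a potential is positive and $w$ is large enough. The width required there diverges as the threshold is approached, so the area rule is obtained in the limit $w\to\infty$. At finite width, the obstacle is that fronts get pinned to the lattice \cite{Kee}. On $\Z^2$, pinning is known to depend on the direction of the front \cite{CMV,HM}, and formal asymptotics predict that it disappears in irrational directions near the continuum limit \cite{DMCK}. To our knowledge, this has not been proved for general nonlinearities.

Our main technical result is that, under the above assumptions, the critical lattice equation has a $C^1$ front in the golden-mean direction. This is a small-divisor problem. We solve it without a Newton scheme, by an a priori inequality for the Schwarzian derivative of the front. The use of the Schwarzian derivative, and of $L^2$-estimates for rotation numbers of constant type, is inspired by Herman's work on circle and twist maps \cite{Her1,Her2}. We also show that the main theorem is false for $d=1$, and that our paths cannot in general be obtained by the selection method of \cite{KZ}.

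Two limitations should be noted. Our bounds on the width and the diffusion come from a compactness argument and are not explicit. Also, the ISS gain and the overshoot are independent of the network size, but the speed of convergence may depend on it.

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:integral} introduces the integral condition and proves its necessity. The front is constructed in Section \ref{sec:fronts}. Section \ref{sec:path} turns it into a path of strict decay and contains the main result, Theorem \ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Vectors are ordered componentwise, and $s\ll s'$ means strict inequality in every component. We write $\oplus$ for the componentwise maximum, $\unit$ for the vector of ones, $\|\cdot\|$ for the supremum norm and $|\cdot|_1$ for the $\ell^1$-norm. The norm and inner product of $L^2$ or $\ell^2$ are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$. The classes $\KC_\infty$ and $\mathcal{KL}$ have their usual meaning.

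A monotone operator $\Gamma$ satisfies the \emph{small-gain condition (SGC)} if $s\le\Gamma(s)$ implies $s=0$. It has the \emph{monotone bounded invertibility (MBI) property} with bound $\varphi\in\KC_\infty$ if $s\le\Gamma(s)+b$ implies $\|s\|\le\varphi(\|b\|)$, and the \emph{$\oplus$-MBI property} if $s\le\Gamma(s)\oplus b$ does. Here, $s,b\geq0$.

\paragraph{Small-gain theorem.}
Consider a well-posed finite network $\dot x_k=f_k(x,u_k)$ with continuous right-hand side. We say that it has the (continuous, monotone) \emph{gain operator} $\Gamma$ if there are continuous functions $V_k$, of class $C^1$ away from $0$, with $\psi_1(|x_k|)\le V_k(x_k)\le\psi_2(|x_k|)$ and
\[
 V_k(x_k)>\max\bigl\{\Gamma_k\bigl((V_l(x_l))_l\bigr),\gamma^u(|u_k|)\bigr\}
 \quad\Rightarrow\quad \nabla V_k(x_k)f_k(x,u_k)\le-\alpha(V_k(x_k)).
\]
Here, $\psi_1,\psi_2,\gamma^u\in\KC_\infty$, and $\alpha$ is continuous and positive definite.

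\begin{definition}
Let $c\in(0,1)$. A \emph{$c$-path} for $\Gamma$ is a map $\sigma$ whose components are increasing bi-Lipschitz bijections of $\R_+$, such that
\[
 \Gamma(\sigma(r))\le(1-c)\sigma(r)\quad\text{and}\quad cr\unit\le\sigma(r)\le c^{-1}r\unit\quad\text{for all }r\ge0.
\]
\end{definition}

Every $c$-path is a path of strict decay in the sense of \cite{KZ}. We record the standard small-gain theorem \cite{DRW} with its constants.

\begin{proposition}\label{prop:sg}
If $\Gamma$ has a $c$-path, the network is ISS with gain $\psi_1^{-1}(c^{-2}\gamma^u(\cdot))$. That is, for some $\beta\in\mathcal{KL}$,
\[
 \|x(t)\|\le\beta(\|x(0)\|,t)+\psi_1^{-1}\bigl(c^{-2}\gamma^u(\|u\|)\bigr).
\]
Moreover, $\psi_1(\|x(t)\|)\le c^{-2}\max\{\psi_2(\|x(0)\|),\gamma^u(\|u\|)\}$ for all $t\geq0$.
\end{proposition}

\begin{proof}
Put $V=\max_k\sigma_k^{-1}(V_k)$, so that $cV\le\max_kV_k\le V/c$. If $cV>\gamma^u(\|u\|)$ and $k$ attains the maximum, then $V_k=\sigma_k(V)$ exceeds both $\gamma^u(\|u\|)$ and $\Gamma_k(\sigma(V))\ge\Gamma_k((V_l)_l)$. Hence, $V$ decreases along solutions at a rate bounded below by a positive definite function of $V$. Both estimates follow.
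\end{proof}

\paragraph{Lattice networks.}
Every site $n\in\Z^d$ carries $m$ subsystems, of types $i=1,\dots,m$. The types have gains $\gamma_i$ and are coupled through a matrix $A=(a_{ij})$.

\begin{assumption}\label{ass:basic}
The matrix $A\neq0$ is symmetric, entrywise nonnegative and irreducible. Each $\gamma_i\in\KC_\infty$ is of class $C^4$ on $\R_+$ and satisfies $0<\inf\gamma_i'\le\sup\gamma_i'<\infty$.
\end{assumption}

For $w\in\N$, let $N_w=\{z\in\Z^d:0<|z|_1\le w\}$ and $(Ks)_n=(\#N_w)^{-1}\sum_{z\in N_w}s_{n+z}$. Given a coupling strength $\lambda>0$ and a diffusion constant $D\ge0$, put
\[
 g_i=\gamma_i^{-1},\qquad G_i=g_i+D\,\id,\qquad B_\lambda=\lambda A+DI.
\]
With $g$ and $G$ acting componentwise, we define the gain operator
\begin{equation}\label{eq:Gamma}
 \Gamma_\lambda(s)_n=G^{-1}\bigl(B_\lambda(Ks)_n\bigr),\qquad s:\Z^d\to\R^m_+.
\end{equation}
For $D=0$, its components are $\gamma_i\bigl(\lambda\sum_ja_{ij}(Ks)_{n,j}\bigr)$. For a finite set $\Lambda\subset\Z^d$, the operator $\Gamma_\lambda^\Lambda$ extends $s$ by zero outside $\Lambda$, applies $\Gamma_\lambda$ and restricts the result to $\Lambda$. The prototype behind these operators is the \emph{model network}
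\begin{equation}\label{eq:model}
 \dot x_n=-g(x_n)+\lambda A(Kx)_n+D\bigl((Kx)_n-x_n\bigr)+u_n,\qquad n\in\Lambda,
\end{equation}
where $x=0$ outside $\Lambda$ and each $g_i$ is extended as an odd function. We consider two regimes, each with a small parameter $h\le1$:
\begin{itemize}
\item[(W)] \emph{wide coupling:} $D=0$ and $h=1/w$;
\item[(S)] \emph{strong nearest-neighbor coupling:} $w=1$ and $h=D^{-1/2}$.
\end{itemize}

\section{The integral small-gain condition}\label{sec:integral}

In this section, we introduce our condition and show that it cannot be weakened.

\subsection{Definition and elementary properties}

For $y\in\R^m_+$, put
\[
 \Phi(y)=\sum_{i=1}^m\int_0^{y_i}g_i(t)\,dt,\qquad W_\lambda(y)=\Phi(y)-\frac\lambda2\,y\cdot Ay,\qquad
 \lambda_*=\inf_{y\geq0,\ y\cdot Ay>0}\frac{2\Phi(y)}{y\cdot Ay}.
\]

\begin{definition}
The \emph{integral small-gain condition} holds if $W_\lambda(y)>0$ for all $y\in\R^m_+\setminus\{0\}$.
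\end{definition}

The condition involves none of $d$, $w$ and $D$. For a feedback loop of two types, with $a_{12}=1$ and $a_{11}=a_{22}=0$, it resembles Young's inequality:
\[
 \lambda y_1y_2<\int_0^{y_1}\gamma_1^{-1}+\int_0^{y_2}\gamma_2^{-1}\quad\text{for all }y\ne0.
\]
Assumption \ref{ass:basic} gives $0<\lambda_*<\infty$. Our second standing assumption is designed for S-shaped gains. It says that the infimum defining $\lambda_*$ is attained at one nondegenerate point, and that the gains are subcritical at zero and at infinity.

\begin{assumption}\label{ass:nondeg}
The function $W_{\lambda_*}$ has exactly one zero $y^*$ in $\R^m_+\setminus\{0\}$. The matrix $\diag(\kappa_i)-\lambda_*A$ is positive definite for each of the choices $\kappa_i=g_i'(0)$, $\kappa_i=g_i'(y_i^*)$ and $\kappa_i=\liminf_{r\to\infty}g_i(r)/r$.
\end{assumption}

After rescaling $A$, we assume from now on that $\lambda_*=1$. We write $W=W_1$ and $B=B_1=(b_{ij})$. Fix $\delta>0$ so small that
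\[
 H^-=\diag\Bigl(\min_{t\le2\delta}g_i'(t)\Bigr)-A,\qquad H^+=\diag\Bigl(\min_{|t-y_i^*|\le\delta}g_i'(t)\Bigr)-A
\]
are positive definite. By the Perron--Frobenius theorem, there are $v^\pm\gg0$ with $H^\pm v^\pm\gg0$. In the same way, the third matrix in Assumption \ref{ass:nondeg} yields a vector $\bar y\gg y^*$ with
\begin{equation}\label{eq:ybar}
 g(r\bar y)-rA\bar y\ge r\unit\quad\text{for all }r\ge1.
\end{equation}

\begin{proposition}\label{prop:elem}
The following statements hold.
\begin{enumerate}
\item[(i)] $y^*\gg0$ and $g(y^*)=Ay^*$.
\item[(ii)] The integral small-gain condition is equivalent to $\lambda<1$.
\item[(iii)] For all $\lambda<1$ close to $1$, the operator $\Gamma_\lambda$ of the infinite lattice violates the SGC.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The point $y^*$ minimizes $W$ on $\R^m_+$. If $y_i^*=0$, then $0\le\partial_iW(y^*)=-(Ay^*)_i$, and irreducibility leads to $y^*=0$. Hence, $y^*$ is an interior minimizer.

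(ii) We have $W_\lambda=(1-\lambda)\Phi+\lambda W$, with $W\ge0=W(y^*)$.

(iii) For small $t>0$, the vector $y=y^*-tv^+$ satisfies $g(y)\ll Ay$. Thus, $g(y)\le\lambda Ay$ for $\lambda$ close to $1$, and the constant configuration $y$ satisfies $y\le\Gamma_\lambda(y)$.
\end{proof}

\begin{example}\label{ex:cubic}
Let $m=1$, $A=1$ and $g(y)=2y-3y^2+2y^3$ on $[0,2]$, continued smoothly with $g'$ bounded and at least $2$. Then $W(y)=\frac12y^2(1-y)^2$ on $[0,2]$, and both assumptions hold with $\lambda_*=y^*=1$. The infinite lattice violates the SGC for all $\lambda\ge\min_{y>0} g(y)/y=7/8$.
\end{example}

\subsection{Necessity}

Formula \eqref{eq:Gamma} makes sense for any symmetric nonnegative matrix $K$ indexed by a finite set. The energy
\[
 E_\lambda(s)=\sum_{n,i}\int_0^{s_{n,i}}G_i(t)\,dt-\frac12\langle s,B_\lambda Ks\rangle
\]
has gradient $G(s)-G(\Gamma_\lambda(s))$. Hence, a constrained minimizer $s$ of $E_\lambda$ satisfies
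\begin{equation}\label{eq:kkt}
 s_{n,i}\le\Gamma_\lambda(s)_{n,i}\quad\text{whenever the constraints allow $s_{n,i}$ to be lowered.}
\end{equation}

\begin{proposition}\label{prop:nec}
Consider a sequence of finite symmetric nonnegative matrices $K$ whose row sums are at most $1$ and whose average row sum tends to $1$. If $\lambda\ge1$, the associated operators \eqref{eq:Gamma} do not have the $\oplus$-MBI property with a common bound.
\end{proposition}

\begin{proof}
By monotonicity in $\lambda$, we may take $\lambda=1$. Suppose that $\varphi$ is a common bound, and choose $r>0$ with $r\unit\le y^*$ and $\varphi(r)\le\delta$. Let $N$ be the size of $K$, and let $s$ minimize $E_1$ subject to $r\unit\le s_n\le y^*$. By \eqref{eq:kkt}, $s\le\Gamma_1(s)\oplus r\unit$, so $\|s\|\le\delta$. The $\ell^2$-norm of $K$ is at most $1$. With $t_i=\|s_{\cdot,i}\|_2$, we obtain
\[
 E_1(s)\ge\tfrac12\,t\cdot H^-t\ge c\,r^2N,
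\]
where $c>0$ depends only on $H^-$. But the constant configuration $y^*$ has energy $\frac12(y^*\cdot By^*)(N-\langle\unit,K\unit\rangle)=o(N)$. This contradicts minimality.
\end{proof}

In particular, the proposition applies to growing cubes in $\Z^d$, for all $d$, $w$ and $D$.

\section{Standing fronts}\label{sec:fronts}

Our goal in this section is a continuous family of fixed points of the critical operator $\Gamma_1$ which connects $0$ to $y^*$. Planar configurations lead to the equation
\begin{equation}\label{eq:front}
 G(y)=B\,\nu*y,\qquad\text{equivalently,}\qquad \nabla W(y)=B(\nu*y-y),
\end{equation}
where $\nu$ is a symmetric probability measure on $[-2,2]$. For the lattice, $\nu$ is atomic, and the difficulty is to exclude jumps of $y$.

Fix $\theta>0$ such that $W$ has no critical point $y\geq0$ with $0<|y|_1\le\theta$. A \emph{profile} is a nondecreasing $C^1$-function $y:\R\to[0,y^*]$ with $|y(0)|_1=\theta$. A \emph{front} is a profile with $y(-\infty)=0$ and $y(\infty)=y^*$. We always write $p=y'$.

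\begin{lemma}\label{lem:area}
Every profile solving \eqref{eq:front} is a front. Every profile solving $\kappa y''=\nabla W(y)$, with $\kappa>0$, is a front and satisfies $p\gg0$.
\end{lemma}

\begin{proof}
In both cases, $y(\pm\infty)$ are critical points of $W$. Hence, $y(-\infty)=0\neq y(\infty)$, and it suffices to show that $W(y(\infty))=W(y(-\infty))$.

For \eqref{eq:front}, put $F(z)=\int p(\xi)\cdot By(\xi+z)\,d\xi$. Since $B$ is symmetric, $F(z)+F(-z)$ is the integral of the derivative of $y(\xi)\cdot By(\xi+z)$, which equals $2F(0)$. Thus, $\int p\cdot\nabla W(y)=\int(F(z)-F(0))\,d\nu(z)=0$.

For the differential equation, $\frac\kappa2\,p\cdot p-W(y)$ is constant and $p(\pm\infty)=0$. Finally, $\kappa p_i''\le g_i'(y_i)p_i$, so $p_i>0$ by the strong maximum principle.
\end{proof}

Integrating $(p_i^{3/2})'$ and using the Cauchy--Schwarz inequality, we see that every front with $p'\in L^2$ satisfies
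\begin{equation}\label{eq:GN}
 \|p_i\|^3\le\tfrac94\,y_i^*\,\|p_i'\|_2^2.
\end{equation}
This gives the following compactness principle.
\begin{itemize}
\item[(C)] A sequence of fronts with $\|p'\|_2$ bounded has a subsequence converging in $C^1_{\rm loc}$ to a profile. If this profile is a front, then $y$ and $p$ converge uniformly on $\R$.
\end{itemize}
Indeed, the derivatives are uniformly bounded and uniformly H\"older continuous. Uniform convergence of $y$ follows from monotonicity, and that of $p$ then follows from equicontinuity.

\subsection{Kernels with a density}

The next lemma is of a well-known type, cf.\ \cite{AB,BFRW}. We include a proof for systems.

\begin{lemma}\label{lem:smooth}
Suppose that $\nu$ has a density of total variation at most $T$. Then \eqref{eq:front} has exactly one front. It is of class $C^3$, and $\|p'\|_2$ is bounded in terms of $T$ and $D$. Moreover, $p\gg0$, and the functions $p_i'/p_i$ and $p_i''/p_i$ are bounded.
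\end{lemma}

\begin{proof}
\emph{Existence.} Among nondecreasing functions with limits $0$ and $y^*$, we minimize
\[
 \mathcal E(y)=\int W(y)\,d\xi+\frac14\iint\bigl(y(\xi+z)-y(\xi)\bigr)\cdot B\bigl(y(\xi+z)-y(\xi)\bigr)\,d\nu(z)\,d\xi.
\]
Both integrands are nonnegative, and a step function has finite energy. Translate a minimizing sequence so that $|y|_1$ crosses $\theta$ at $0$. By Helly's theorem and Fatou's lemma, a subsequence converges to some $y$ with $\mathcal E(y)\le\inf\mathcal E$. The limits of $y$ are zeros of $W$, hence $0$ and $y^*$, and $y$ is a minimizer. Since these zeros are nondegenerate, $v=B\,\nu*y-G(y)$ lies in $L^2$. For small $t>0$, the function $y+tv=(\id-tG)(y)+tB\,\nu*y$ is admissible, and $\mathcal E(y+tv)=\mathcal E(y)-t\|v\|_2^2+O(t^2)$. Thus, $v=0$.

\emph{Regularity.} The derivative $\nu'$ of the density is a measure of mass at most $T$, so convolution with $\nu$ gains one derivative. Hence, $y=G^{-1}(B\,\nu*y)$ is of class $C^3$, and
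\[
 G'(y)p=B\,\nu'*y=B\,\nu*p,\qquad G'(y)p'+g''(y)p^2=B\,\nu'*p,
\]
with componentwise products. This bounds $\|p\|$, and then $\|p'\|_2$, since $\int p=y^*$. Differentiating once more and using that the density is bounded, we get
\begin{equation}\label{eq:upper}
 |p'(\xi)|_1+|p''(\xi)|_1\le C\int_{-6}^6|p(\xi+z)|_1\,dz.
\end{equation}

Next, let $u\ge0$ be continuous with $u\ge cB\,\nu*u$ for some $c>0$. Then $u\ge c^kB^k\nu^{*k}*u$ for all $k$. The density of $\nu*\nu$ is continuous and positive at $0$. So, given $L$, the density of $\nu^{*k}$ is bounded away from zero on $[-L,L]$ for every large $k$. Irreducibility yields $c_L>0$ with
\begin{equation}\label{eq:harnack}
 u_i(\xi)\ge c_L\int_{-L}^L|u(\xi+z)|_1\,dz\quad\text{for all }i,\xi.
\end{equation}
For $u=p$, this and \eqref{eq:upper} prove the last assertion of the lemma.

\emph{Uniqueness.} Let $y,\tilde y$ be fronts and $u^t=\tilde y-y(\cdot+t)$. Let $R\ge2$ satisfy $\tilde y(-R)\le\delta\unit$ and $y(R+t)\ge y^*-\delta\unit$. We claim that $u^t\le0$ on $[-R,R]$ implies $u^t\le0$ on $\R$. Suppose that $u_i^t(\xi)/v_i^-$ has a positive supremum over $i$ and $\xi\le-R$. It is attained, as $u^t(-\infty)=0$. Subtracting the two equations at that point gives $(H^-v^-)_i\le0$, a contradiction. For $\xi\ge R$, we use $H^+$ and $v^+$.

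Since $\tilde y(R)\ll y^*$, the claim gives $u^t\le0$ for large $t$. Let $t_0$ be the smallest $t$ with $u^t\le0$. By \eqref{eq:harnack}, applied to $-u^{t_0}$, either $u^{t_0}=0$ or $u^{t_0}\ll0$ everywhere. In the second case, the claim would allow us to decrease $t_0$. So $\tilde y=y(\cdot+t_0)$, and the normalization gives $t_0=0$.
\end{proof}

\subsection{Two inequalities}

We will let $T\to\infty$, so we need estimates that do not involve $T$. The following one is the heart of the proof, and it rests on the symmetry of $A$ and $\nu$.

Put $\chi_i=p_i'/p_i$. For a vector-valued function $F$, we abbreviate $F_i(\xi)$ by $F$ and $F_j(\xi+z)$ by $\tilde F$, and we put $\Delta F=\tilde F-F$. For an expression $X$ in $(i,j,\xi,z)$, let
\[
 \av{X}=\sum_{i,j}b_{ij}\iint p\,\tilde p\,X\,d\nu(z)\,d\xi.
\]
This quantity does not change when the variables with and without a tilde are exchanged.

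\begin{lemma}\label{lem:schwarz}
The front of Lemma \ref{lem:smooth} satisfies
\[
 \frac3{14}\av{(\Delta\chi')^2}\le\sum_i\int\Bigl(g_i''''(y_i)\,p_i^4\,p_i'+\frac92\,g_i'''(y_i)\,p_i^2\,(p_i')^2\Bigr)d\xi.
\]
\end{lemma}

\begin{proof}
The functions $\chi$ and $\chi'$ are bounded, and $p$ is integrable and vanishes at infinity. This justifies all integrations by parts below.

Apply the operator $p_i^{-1}\frac d{d\xi}$ three times to the $i$th equation in \eqref{eq:front}. The left-hand side becomes $G_i'''(y_i)=g_i'''(y_i)$. On the right, the integrand $\tilde y$ becomes successively
\[
 \frac{\tilde p}{p},\qquad\frac{\tilde p}{p^2}\,\Delta\chi,\qquad\frac{\tilde p}{p^3}\bigl(\Delta\chi'+(\tilde\chi-2\chi)\Delta\chi\bigr).
\]
In terms of the Schwarzian derivative $S_i=\chi_i'-\frac12\chi_i^2$ of $y_i$, this reads
\[
 g_i'''(y_i)\,p_i^4=\sum_jb_{ij}\int p\,\tilde p\,\Bigl(\Delta S+\frac32(\Delta\chi)^2\Bigr)d\nu(z).
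\]
Multiply by $-S_i$, integrate, sum over $i$ and symmetrize:
\begin{equation}\label{eq:identity}
 -\sum_i\int g_i'''(y_i)\,p_i^4\,S_i\,d\xi=\frac12\av{(\Delta S)^2}-\frac34\av{(\Delta\chi)^2(S+\tilde S)}.
\end{equation}
After one integration by parts, the left-hand side is the right-hand side of the assertion.

Put $P=\Delta\chi'$ and $Q=(\chi+\tilde\chi)\Delta\chi$, so that $\Delta S=P-Q/2$. Since $S+\tilde S\le(\chi+\tilde\chi)'$ and $(p\tilde p)'=p\tilde p\,(\chi+\tilde\chi)$, integration by parts gives
\[
 \av{(\Delta\chi)^2(S+\tilde S)}\le\av{(\Delta\chi)^2(\chi+\tilde\chi)'}=-\av{Q^2+2PQ}.
\]
Hence, the right-hand side of \eqref{eq:identity} is at least
$\av{\frac12P^2+PQ+\frac78Q^2}\ge\frac3{14}\av{P^2}$.
\end{proof}

Lemma \ref{lem:schwarz} controls only differences of $\chi'$. Two incommensurate differences suffice to control $\chi$ itself. Let $\tau=(\sqrt5-1)/2$, so that $\tau+\tau^2=1$.

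\begin{lemma}\label{lem:poincare}
There is an absolute constant $C$ such that for all $f\in C^2(\R)$, $a>0$ and intervals $J$ of length $(1+\tau)a$,
\[
 \int_J|f'|^2\le Ca^2\sum_{t\in\{a,\tau a\}}\int_J|f''(\xi+t)-f''(\xi)|^2\,d\xi+\frac Ca\,\sup_J|f|^2.
\]
\end{lemma}

\begin{proof}
By scaling, we may take $J=[0,1)$ and $a=\tau$. Let $\Sigma$ denote the sum over $t$. The rotation $\mathcal R$ of $\R/\Z$ by $\tau$ acts on $J$ by adding $\tau$ or subtracting $\tau^2$. So $F=f''|_J$ satisfies $\int_J|F\circ\mathcal R-F|^2\le\Sigma$. Since $\tau$ is a quadratic irrational, $|e^{2\pi\mathrm ik\tau}-1|\ge c/|k|$ for $k\neq0$. The Fourier coefficients of $F$ therefore satisfy $\sum_{k\ne0}|\hat F_k|^2/k^2\le C\Sigma$.

Let $F_1$ be the mean-zero primitive of $F-\hat F_0$. Then $\int_J|F_1|^2\le C\Sigma$. The function $f(\xi)-\int_0^\xi F_1$ is a polynomial of degree at most two on $J$, bounded by $\sup_J|f|+C\Sigma^{1/2}$. Up to a constant factor, its derivative $f'-F_1$ has the same bound.
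\end{proof}

\subsection{Fronts on the lattice}

Let $d\ge2$ and $\omega=(1,\tau,0,\dots,0)$. Let $Z$ and $U$ be independent and uniformly distributed on $N_w$ and $[-\frac12,\frac12]$, respectively. In either regime, and for $0\le\ep\le1$, let $\nu_{h,\ep}$ be the law of
\[
 h(\omega\cdot Z+\ep U).
\]
This is a symmetric measure on $[-2,2]$. The lattice corresponds to $\ep=0$. For $\ep>0$, Lemma \ref{lem:smooth} provides a unique front $y_{h,\ep}$. By (C), Lemma \ref{lem:area} and uniqueness, this front and its derivative depend continuously on $\ep\in(0,1]$ in the supremum norm.

\begin{lemma}\label{lem:start}
The norm $\|y_{h,1}''\|_2$ stays bounded as $h\to0$.
\end{lemma}

\begin{proof}
(W) The derivative of the density of $\omega\cdot Z+U$ is the difference of the laws of $\omega\cdot Z\mp\frac12$. Since $\omega_1=1$, its mass is at most $\#(N_w\triangle(N_w+e_1))/\#N_w\le C/w$. So the density of $\nu_{h,1}$ has total variation at most $C$, and Lemma \ref{lem:smooth} applies.

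(S) Put $q=p'$. For any front from Lemma \ref{lem:smooth}, differentiating \eqref{eq:front} twice and testing with $q$ gives
\begin{equation}\label{eq:energy}
 \langle q,g'(y)q\rangle-\langle q,A\,\nu*q\rangle+D\langle q,q-\nu*q\rangle=-\langle q,g''(y)p^2\rangle.
\end{equation}
By \eqref{eq:GN}, $\|p^2\|_2\le C\|q\|_2$. In regime (S), the variable $\omega\cdot Z+U$ has a fixed density, so $D(1-\hat\nu_{h,1}(\zeta))\ge c\min\{\zeta^2,D\}$. Hence, $\int\min\{\zeta^2,D\}|\hat q(\zeta)|^2d\zeta\le C\|q\|_2^2$. Also, $|\hat q(\zeta)|\le C|\zeta|$, since $\int p=y^*$. For $L^2\le D$, we obtain $\|q\|_2^2\le CL^3+CL^{-2}\|q\|_2^2$. A large fixed $L$ gives the claim.
\end{proof}

We now describe the limit equations. In regime (W), $\nu_{h,\ep}$ converges weakly as $h\to0$, uniformly in $\ep$, to the law $\nu_\infty$ of $\omega\cdot X$, where $X$ is uniform on the unit $\ell^1$-ball. By the preceding proof, $\nu_\infty$ has a density of bounded variation. We let $\mathcal F$ consist of the front for $\nu_\infty$.

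In regime (S), put $\kappa_\ep=\frac12\mathbb E(\omega\cdot Z+\ep U)^2$. Then $B(\nu_{h,\ep}*f-f)-\kappa_\ep f''\to0$ for every test function $f$, uniformly in $\ep$. We let $\mathcal F$ be the set of profiles solving $\kappa_\ep y''=\nabla W(y)$ for some $\ep\in[0,1]$.

In both cases, $\mathcal F$ is bounded in $C^1(\R)$, compact in $C^1_{\rm loc}$, and consists of fronts with $p\gg0$. We can therefore fix $R\ge2$ and then $M>1$ such that every $y\in\mathcal F$ satisfies the following inequalities strictly:
\begin{equation}\label{eq:good}
 \|y(-R)\|\le\delta,\qquad\|y(R)-y^*\|\le\delta,\qquad\|p\|\le M,\qquad\min_i\min_{|\xi|\le R+6}p_i(\xi)\ge\frac1M.
\end{equation}
We call a front \emph{good} if it satisfies \eqref{eq:good}.

\begin{proposition}\label{prop:apriori}
There are $h_1,C_1>0$ such that $\|y_{h,\ep}''\|_2\le C_1$ whenever $h\le h_1$, $0<\ep\le1$ and $y_{h,\ep}$ is good.
\end{proposition}

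\begin{proof}
Write $\nu=\nu_{h,\ep}$, $q=p'$ and $F=\chi'$. Let $0<\eta\le\frac12$ and $h\le\eta/2$. The constants $c$ and $C$ below do not depend on $h$, $\ep$ or $\eta$. Lemma \ref{lem:schwarz} and \eqref{eq:good} give
\begin{equation}\label{eq:dir}
 \mathcal D:=\sum_{i,j}b_{ij}\int_{-R-4}^{R+4}\int|F_j(\xi+z)-F_i(\xi)|^2\,d\nu(z)\,d\xi\le C(1+\|q\|_2^2).
\end{equation}

\emph{Step 1: two differences.} Choose $k\in\N$ with $a:=2hk\in[\eta/2,\eta]$. We claim that
\begin{equation}\label{eq:two}
 \int_{-R}^{R+1}|F_i(\xi+t)-F_i(\xi)|^2\,d\xi\le C\mathcal D\quad\text{for }t\in\{a,\tau a\}\text{ and all }i.
\end{equation}
Let $n\in\Z^d$ and $t=h\,\omega\cdot n$. Let $\nu_0$ be the part of $\nu$ that comes from the event $Z+n\in N_w$. Both $\nu_0$ and its translate by $t$ are bounded by $\nu$. Compare $F_i(\xi)$ and $F_i(\xi+t)$ with $F_j(\xi-z)$, integrate against $d\nu_0(z)\,d\xi$, and substitute $\xi'=\xi-z$. For every $j$, this yields
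\begin{equation}\label{eq:overlap}
 b_{ij}\,\mathbb P(Z+n\in N_w)\int_{-R}^{R+2}|F_i(\xi+t)-F_i(\xi)|^2\,d\xi\le4\mathcal D.
\end{equation}
In regime (W), take $j$ with $a_{ij}>0$ and $n=2ke_l$, $l=1,2$. Since $2k\le w/2$ and $w\ge4$, the probability is at least $c$, and \eqref{eq:two} follows. In regime (S), take $j=i$ and $n=2e_l$. The probability is $1/(2d)$ and $b_{ii}\ge h^{-2}$, so the integral in \eqref{eq:overlap} is at most $8dh^2\mathcal D$. Adding $k$ such differences gives \eqref{eq:two} with the constant $8dk^2h^2\le2d$.

\emph{Step 2: the central part.} Cover $[-R,R]$ by at most $C/\eta$ disjoint intervals of length $(1+\tau)a$ in $[-R,R+1]$. On each of them, apply Lemma \ref{lem:poincare} to $f=\log p_i$, for which $|f|\le\log M$. Let $q^0$ be the restriction of $q$ to $[-R,R]$. Since $|q_i|\le M|\chi_i|$, the estimates \eqref{eq:two} and \eqref{eq:dir} give
\begin{equation}\label{eq:core}
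 \|q^0\|_2^2\le C\eta^2(1+\|q\|_2^2)+C\eta^{-2}.
\end{equation}

\emph{Step 3: the tails.} Let $q^\pm$ be the restriction of $q$ to $\{\pm\xi>R\}$, and put $t_i^\pm=\|q_i^\pm\|_2$. We have $\langle q^-,A\,\nu*q^+\rangle=0$ and $\langle q^\pm,A\,\nu*q^\pm\rangle\le t^\pm\cdot At^\pm$. In \eqref{eq:energy}, the term containing $D$ is nonnegative, and $\|p^2\|_2\le C$ by \eqref{eq:good}. Hence,
\[
 t^-\cdot H^-t^-+t^+\cdot H^+t^+\le C\|q^0\|_2\|q\|_2+C\|q\|_2.
\]
As $H^\pm$ are positive definite, $\|q\|_2\le C(1+\|q^0\|_2)$. Insert this into \eqref{eq:core}, and recall from Lemma \ref{lem:smooth} that $\|q\|_2$ is finite. A small fixed $\eta$ proves the proposition, with $h_1=\eta/2$.
\end{proof}

\begin{theorem}\label{thm:front}
Let $d\ge2$ and let Assumptions \ref{ass:basic} and \ref{ass:nondeg} hold. In either regime and for all sufficiently small $h$, there is a good front $Y$ such that the configuration
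\[
 n\mapsto Y(h\,\omega\cdot n+t)
\]
is a fixed point of the critical operator $\Gamma_1$ for every $t\in\R$.
\end{theorem}

\begin{proof}
Enlarge $C_1$ so that it also covers Lemma \ref{lem:start}. We claim that for small $h$, every $y_{h,\ep}$ with $\|y''_{h,\ep}\|_2\le C_1$ satisfies \eqref{eq:good} strictly. Otherwise, there are counterexamples with $h\to0$ and $\ep$ convergent. By (C), a subsequence converges to a profile. This profile solves the limit equation in the sense of distributions, so it lies in $\mathcal F$. By (C) again, the fronts and their derivatives converge uniformly. This contradicts the choice of $R$ and $M$.

Now fix a small $h$, and consider the set of $\ep\in(0,1]$ for which $y_{h,\ep}$ is good. It is closed in $(0,1]$. By the claim, it is open because of Proposition \ref{prop:apriori}, and it contains $1$ because of Lemma \ref{lem:start}. So it is all of $(0,1]$, and $\|y_{h,\ep}''\|_2\le C_1$ throughout. Letting $\ep\to0$ along a subsequence, we obtain a profile $Y$ which satisfies \eqref{eq:good} and solves \eqref{eq:front} for $\nu_{h,0}$. It is a front by Lemma \ref{lem:area}, and \eqref{eq:front} is the asserted fixed point equation.
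\end{proof}

\begin{remark}
For Example \ref{ex:cubic} in regime (S), the fixed point equation is the stationary balanced Nagumo equation $(1+D)(Ks-s)=s(1-s)(1-2s)$ on the nearest-neighbor lattice. For large $D$, its front in the direction $\omega$ can thus be moved continuously through equilibria.
\end{remark}

\section{Construction of a path of strict decay}\label{sec:path}

The front takes care of amplitudes below $y^*$. The critical points of $W$ above $y^*$ are separated from it by an energy gap, so there the classical threshold saturation argument suffices. The next lemma adapts the shift argument of \cite{YJNPv,YJNP}.

\begin{lemma}\label{lem:above}
In either regime, the following holds for all sufficiently small $h$. If $0\le s\le\bar y$, $s\le\Gamma_1(s)\oplus y^*$, and $s_n\le y^*$ outside a finite set, then $s\le y^*$.
\end{lemma}

\begin{proof}
After a translation, $s_n\le y^*$ whenever $n_1\le0$. Let $\pi$ be the law of $Z_1$. For $u:\Z\to[y^*,\bar y]$, define $(Tu)(l)=y^*$ if $l\le0$, and $(Tu)(l)=G^{-1}(B\,\pi*u(l))$ if $l\ge1$. The iterates of the constant $\bar y$ under $T$ decrease to a fixed point $u$. By induction, $u$ is nondecreasing in $l$ and $s_n\le u(n_1)$. The limit $e=u(\infty)$ is a critical point of $W$, and it suffices to show that $e=y^*$.

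Put $v(l)=u(l)-u(l-1)\ge0$. Since $v(l)=0$ for $l\le0$, we have $\langle v,G(u)\rangle=\langle v,B\,\pi*u\rangle$. Write $u$ as $y^*$ plus the partial sums of $v$, and use $\mathbb P(Z_1\ge l)+\mathbb P(Z_1\ge-l)=1+\pi(l)$. This gives
\begin{align*}
 2\langle v,B\,\pi*u\rangle&=e\cdot Be-y^*\cdot By^*+\langle v,B\,\pi*v\rangle,\\
 2\langle v,u\rangle&=e\cdot e-y^*\cdot y^*+\langle v,v\rangle.
\end{align*}
By convexity, $\langle v,g(u)\rangle\ge\Phi(e)-\Phi(y^*)$. Together,
\[
 2W(e)\le\langle v,A\,\pi*v\rangle-D\langle v,v-\pi*v\rangle.
\]
Since $\sum_lv(l)\le\bar y$, the right-hand side is at most $Ch$. In regime (W), this follows from $\max\pi\le C/w$. In regime (S), Parseval's identity bounds it by a multiple of the integral of $|\hat v(\zeta)|^2\bigl(C-D(1-\cos\zeta)/d\bigr)$ over one period. The second factor is positive only on a set of measure $O(h)$.

The critical point $y^*$ is isolated. So the other critical points in $[y^*,\bar y]$ form a compact set, on which $W>0$. For small $h$, this forces $e=y^*$.
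\end{proof}

We can now prove the main result. Note that $w_0$ and $D_0$ are chosen before $\lambda$.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and let Assumptions \ref{ass:basic} and \ref{ass:nondeg} hold. There are $w_0$ and $D_0$, depending only on $d$, $A$ and the gains, with the following property. If $D=0$ and $w\ge w_0$, or if $w=1$ and $D\ge D_0$, then for every $\lambda>0$ the statements below are equivalent. In each of them, $\Lambda$ ranges over all finite subsets of $\Z^d$.
\begin{enumerate}
\item[(a)] The integral small-gain condition holds:
\[
 \frac\lambda2\sum_{i,j}a_{ij}y_iy_j<\sum_i\int_0^{y_i}\gamma_i^{-1}(t)\,dt\quad\text{for all }y\in\R^m_+\setminus\{0\}.
\]
\item[(b)] There is $c\in(0,1)$ such that every $\Gamma_\lambda^\Lambda$ has a $c$-path.
\item[(c)] The operators $\Gamma_\lambda^\Lambda$ have the MBI property with a common bound.
\item[(d)] The operators $\Gamma_\lambda^\Lambda$ have the $\oplus$-MBI property with a common bound.
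\item[(e)] The model networks \eqref{eq:model} are ISS with a common $\KC_\infty$-gain.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h$ be so small that Theorem \ref{thm:front} and Lemma \ref{lem:above} apply. Neither involves $\lambda$.

``(a) $\Rightarrow$ (b)'': By Proposition \ref{prop:elem}, we can fix $\lambda'\in(\lambda,1)$.

\emph{Step 1: a sliding barrier.} By \eqref{eq:good}, $Y(-R-2)\gg0$. Let $\underline y$ be a positive multiple of $v^-$, so small that
\[
 \underline y\le\delta\unit,\qquad\underline y\le y^*,\qquad A\underline y\ll(1-\lambda')AY(-R-2).
\]
Put $Y^t_n=Y(\xi)+\underline y$, where $\xi=h\,\omega\cdot n+t$. The front equation gives
\[
 G(Y^t_n)-B_{\lambda'}(KY^t)_n=\bigl[g(Y(\xi)+\underline y)-g(Y(\xi))-\lambda'A\underline y\bigr]+(1-\lambda')A\,\nu_{h,0}*Y(\xi).
\]
For $\xi\le-R$, the bracket is at least $H^-\underline y\gg0$. For $\xi\ge-R$, the bracket is at least $-A\underline y$, and the last term exceeds $A\underline y$. Hence,
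\begin{equation}\label{eq:barrier}
 \Gamma_{\lambda'}(Y^t)\ll Y^t\quad\text{for all }t\in\R.
\end{equation}

\emph{Step 2: descent from $\bar y$ to $\underline y$.} Fix a finite set $\Lambda$. Define configurations $s^k$, equal to $\underline y$ outside $\Lambda$, by
\[
 s^0=\bar y\quad\text{and}\quad s^{k+1}=\Gamma_{\lambda'}(s^k)\oplus\underline y\qquad\text{on }\Lambda.
\]
By \eqref{eq:ybar}, they decrease to a fixed point $s^\infty$ of this recursion. Lemma \ref{lem:above} gives $s^\infty\le y^*$. Thus, $s^\infty\le Y^t$ for large $t$.

Suppose that $s^\infty\ne\underline y$. Since $Y$ is continuous and $Y(-\infty)=0$, there is a smallest $t$ with $s^\infty\le Y^t$, and equality holds in a component in which $s^\infty>\underline y$. In that component,
\[
 Y^t=s^\infty=\Gamma_{\lambda'}(s^\infty)\le\Gamma_{\lambda'}(Y^t),
\]
contradicting \eqref{eq:barrier}. So $s^\infty=\underline y$. Since $\Gamma_{\lambda'}(\underline y)\ll\underline y$, this limit is reached after finitely many steps.

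\emph{Step 3: the path.} As in \cite{Kaw}, we interpolate linearly between the iterates. If $s^{k+1}\le s\le s^k$, then $\Gamma_{\lambda'}(s)\le s^{k+1}\le s$ on $\Lambda$. Since $s\ge\underline y$, we get
\begin{equation}\label{eq:margin}
 G(s)-B_\lambda Ks\ge(\lambda'-\lambda)A\underline y\gg0\quad\text{on }\Lambda.
\end{equation}
Define a nondecreasing, piecewise linear path $\tilde\sigma$ in $(\R^m_+)^\Lambda$ as follows. For $r\le1$, let $\tilde\sigma(r)=r\underline y$. For $1\le r\le2$, let it follow the polygon through the $s^k$ from $\underline y$ up to $\bar y$. For $r\ge2$, let $\tilde\sigma(r)=(r-1)\bar y$.

On these three pieces, we use $H^-\underline y\gg0$, \eqref{eq:margin} and \eqref{eq:ybar}, respectively. As $G$ is Lipschitz, we obtain $c_1>0$, independent of $\Lambda$, with
\[
 \Gamma_\lambda^\Lambda(\tilde\sigma(r))\le\tilde\sigma(r)-c_1r\unit,\qquad c_1r\unit\le\tilde\sigma(r)\le c_1^{-1}r\unit.
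\]
The operators $\Gamma_\lambda^\Lambda$ have a common Lipschitz constant $L$. The path $\sigma(r)=\tilde\sigma(r)+\frac{c_1}{2L}r\unit$ has bi-Lipschitz components and satisfies $\Gamma^\Lambda_\lambda(\sigma(r))\le\sigma(r)-\frac{c_1}2r\unit$. It is therefore a $c$-path with $c$ independent of $\Lambda$.

``(b) $\Rightarrow$ (c)'': Let $s\le\Gamma_\lambda^\Lambda(s)+b$, and let $r$ be minimal with $s\le\sigma(r)$. In a component $k$ with equality, $c\sigma_k(r)\le\|b\|$. Hence, $\|s\|\le c^{-3}\|b\|$.

``(c) $\Rightarrow$ (d)'': This follows from $\Gamma(s)\oplus b\le\Gamma(s)+b$.

``(d) $\Rightarrow$ (a)'': Apply Proposition \ref{prop:nec} to growing cubes.

``(b) $\Rightarrow$ (e)'': Take $V_k=|x_k|$ in \eqref{eq:model}, where $k=(n,i)$. If $V_k>(1+c)\Gamma_\lambda^\Lambda((V_l)_l)_k$, then
\[
 \dot V_k\le-G_i(V_k)+G_i\bigl(V_k/(1+c)\bigr)+|u_k|\le-c_2V_k+|u_k|,
\]
with $c_2>0$ independent of $\Lambda$. So the model network has the gain operator $(1+c)\Gamma_\lambda^\Lambda$, with $\gamma^u(r)=2r/c_2$. For this operator, $\sigma$ is a $c^2$-path, and Proposition \ref{prop:sg} applies.

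``(e) $\Rightarrow$ (d)'': Let $s\le\Gamma_\lambda^\Lambda(s)\oplus b$. For the constant input $u=G(b)$, the right-hand side of \eqref{eq:model} is nonnegative at $s$. The system is cooperative, so the solution starting at $s$ stays above $s$. Letting $t\to\infty$ gives $\|s\|\le\varphi(\|G(b)\|)$, where $\varphi$ is the common gain.
\end{proof}

Together with Proposition \ref{prop:sg}, we obtain a small-gain theorem for subsystems with arbitrary, possibly different, dynamics.

\begin{corollary}
In the setting of Theorem \ref{thm:main}, let the integral small-gain condition hold. Then there is $C$ such that every finite network with a gain operator $\Gamma\le\Gamma_\lambda^\Lambda$, for any finite $\Lambda\subset\Z^d$, is ISS with gain $\psi_1^{-1}(C\gamma^u(\cdot))$ and satisfies
\[
 \psi_1(\|x(t)\|)\le C\max\{\psi_2(\|x(0)\|),\gamma^u(\|u\|)\}\quad\text{for all }t\ge0.
\]
\end{corollary}

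\begin{remark}
The conjugate operator $G\circ\Gamma_\lambda^\Lambda\circ G^{-1}$ is of sum type. For $D=0$, its components are $\lambda(\#N_w)^{-1}\sum_{z,j}a_{ij}\gamma_j(s_{n+z,j})$. Since $G$ is a bi-Lipschitz order isomorphism, statements (b) and (d) are invariant under this conjugation. They are thus equivalent to (a) for the sum-type operators as well.
\end{remark}

The second dimension is essential. The following proof uses a barrier construction familiar from Aubry--Mather theory.

\begin{proposition}\label{prop:chain}
Let $d=m=1$ and $A=1$. There is a gain satisfying Assumptions \ref{ass:basic} and \ref{ass:nondeg}, with $\lambda_*=1$, such that for all integers $w\ge1$ and $D\ge0$ some $\Gamma_\lambda^\Lambda$ with $\lambda<1$ and $\Lambda$ finite violates the SGC.
\end{proposition}

\begin{proof}
Add to the potential $W$ of Example \ref{ex:cubic} a smooth function $P$ supported in $[\frac13,\frac23]$. If $P$ is $C^2$-small, both assumptions still hold with $\lambda_*=y^*=1$. These $P$ form an open subset of a Fr\'echet space. By Baire's theorem, it suffices to show for fixed $w$ and $D$ that the $P$ with the asserted property form an open and dense set. Openness holds because an inequality $s\le\Gamma_\lambda^\Lambda(s)$ becomes strict on the support of $s$ when $\lambda$ is increased.

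For density, fix $P$ and let $W$ be the corresponding potential. For finitely supported $s:\Z\to[0,1]$,
\[
 E_1(s)=\sum_nW(s_n)+\frac{1+D}4\sum_n\mathbb E(s_{n+Z}-s_n)^2,
\]
with $Z$ uniform on $N_w$. The right-hand side also makes sense for \emph{kinks}, that is, sequences in $[0,1]$ equal to $0$ far to the left and to $1$ far to the right. Let $e$ be the infimum of their energies. Along a minimizing sequence, the number of values in $[\frac13,\frac23]$ is bounded. So a subsequence avoids a fixed open interval $J\subset[\frac13,\frac23]$. Add to $W$ an arbitrarily small smooth $P_1\ge0$ supported in $J$, with $\beta:=P_1(t)\in(0,1)$ for some $t\in J$. Denote the new energies by $E'_\lambda$.

Let $X_N$ be the set of finitely supported $s:\Z\to[0,1]$ with $s_n\ge t$ for $1\le n\le N$. Given $\eta>0$, for large $N$ every $s\in X_N$ with $E_1(s)\le2e+1$ has $2w$ consecutive values above $1-\eta$. Cut $s$ in the middle of this block and extend both halves by $1$. We get a kink and a reflected kink of total energy at most $E_1(s)+C\eta$. Hence, we can fix $N$ with $E_1\ge2e-\beta/3$ on $X_N$. In particular, $E_1'(s)\ge2e+2\beta/3$ if $s\in X_N$ takes the value $t$.

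On the other hand, joining an almost minimal kink that avoids $J$ to its mirror image gives $s^0\in X_N$ with $E_1'(s^0)<2e+\beta/3$. Let $\Lambda$ be its support. For $\lambda<1$ close to $1$, a minimizer of $E'_\lambda$ among the elements of $X_N$ supported in $\Lambda$ cannot take the value $t$. By \eqref{eq:kkt}, it violates the SGC for the gain associated with $P+P_1$.
\end{proof}

Finally, we compare our paths with those of \cite{KZ}, which are selections of the fixed points of $s\mapsto\Gamma(s)\oplus r\unit$. For strictly monotone finite networks, that method is confined to the case of unique fixed points.

\begin{proposition}\label{prop:selection}
Let $\Gamma$ be the gain operator of a finite network, with the $\oplus$-MBI property. Suppose that each $\Gamma_k$ depends only on the variables $s_l$ with $l$ in some set $I_k$, and is strictly increasing in each of them. If $\sigma$ is continuous on $(0,\infty)$ and $\sigma(r)$ is a fixed point of $\Gamma(\cdot)\oplus r\unit$ for every $r>0$, then it is the only one.
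\end{proposition}

\begin{proof}
Let $s\le s'$ be fixed points for parameters $r<r'$. We claim that $s\ll s'$. If $s_k=s_k'$, then $s_k>r$, so $s_k=\Gamma_k(s)\le\Gamma_k(s')\le s_k'=s_k$. Hence, $s_l=s_l'$ for all $l\in I_k$. The restriction of $s$ to $\{k:s_k=s_k'\}$ would therefore violate the SGC, which proves the claim.

Now let $s$ be a fixed point for $r$. The set of $t>r$ with $\sigma(t)\ge s$ is nonempty and closed in $(r,\infty)$, and it is open by the claim. So $\sigma(r)\ge s$. Since $\sigma(t)\to0$ as $t\to0$, the same argument on $(0,r)$ gives $\sigma(r)\le s$.
\end{proof}

\begin{remark}
Take Example \ref{ex:cubic} with $7/8<\lambda<1$, and let $r_1<r_2$ be the positive solutions of $g(r)=\lambda r$. Then $r_1\unit$ is a fixed point of $\Gamma_\lambda^\Lambda(\cdot)\oplus r_1\unit$. Since $W_\lambda(r_2)<W_\lambda(r_1)$, it does not minimize $E_\lambda$ on $[r_1,r_2]^\Lambda$ when $\Lambda$ is a large cube. By \eqref{eq:kkt}, the iterates of a minimizer increase to a second fixed point. In the setting of Theorem \ref{thm:main}, these networks thus have paths of strict decay but no continuous selection.
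\end{remark}

\section*{Conclusions}

For symmetric lattice networks in dimension at least two, with smooth nondegenerate gains and sufficiently wide or strong coupling, we have determined exactly when all finite networks have paths of strict decay with common margin and coercivity bounds. The answer is one integral inequality in $m$ variables. It is strictly weaker than the small-gain condition for the infinite network, and by Proposition \ref{prop:nec} no symmetric topology with a negligible boundary does better. The threshold is exact at finite width or diffusion because of the sliding front of Theorem \ref{thm:front}, and Proposition \ref{prop:chain} shows that exactness can fail for chains.

Several questions remain. It would be useful to have explicit values for $w_0$ and $D_0$, and to remove the nondegeneracy assumption. Without symmetry, both the potential and the identity \eqref{eq:identity} are lost, and we do not know what should replace the integral condition.

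\end{document}
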